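\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\K}{\mathsf{K}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Fq}{\mathbb{F}_{\mathsf{q}}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Rfile}{\R^\star_{\mathrm{file}}}
\newcommand{\Rlin}{\R^\star_{\mathrm{lin}}}

\title{Scalar Linear Function Retrieval Costs More than File Retrieval\\ in Coded Caching with $\K>\N\ge3$}
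\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coded caching trades memory at the users for load on a shared link.
Wan \emph{et al.} showed that, under uncoded placement, Scalar Linear Function Retrieval (SLFR) has the same optimal load as single file retrieval.
This paper proves that the equality fails once the placement is unrestricted.
For $\K$ users and $\N$ files with $\K>\N\ge3$, over every finite field, the optimal SLFR load at memory $\M=1/\K$ is strictly larger than the optimal file retrieval load.
The converse covers nonlinear placement, nonlinear delivery and vanishing error probability. It uses the polynomial Freiman--Ruzsa theorem to extract linear structure from an arbitrary code.
For linear placement and $\K>\N\ge2$ (excluding binary systems with $\K=\N+1$), the cut-set bound $\N(1-\M)$ is shown to be attainable exactly up to $\M=1/(\K(\N-1)+1)$, whereas file retrieval attains it at $1/\K$.
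Finally, the assumption $\N\ge3$ cannot be dropped: for two files and three users in characteristic two, a quadratic placement makes the two tradeoffs coincide.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the coded caching problem of Maddah-Ali and Niesen~\cite{man}, a server fills the caches of $\K$ users from a library of $\N$ files and later serves one file request per user with a single broadcast.
The optimal memory-load tradeoff is known when the caches store uncoded symbols~\cite{yma,wtp}, and it is known to within a factor of about two otherwise~\cite{factor2}.
Wan \emph{et al.}~\cite{slfr} asked whether the load must grow when users may request arbitrary linear combinations of the files, a setting called Scalar Linear Function Retrieval (SLFR). They proved that it does not under uncoded placement.
Ma and Tuninetti~\cite{general} then studied general linear deliveries for the placement of~\cite{man}, and described the admissible coefficients through the cycles of a graph.

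Uncoded placement, however, is not optimal.
For $\K\ge\N$, Chen \emph{et al.}~\cite{cfl} store sums of subfiles and meet the cut-set bound $\R\ge\N(1-\M)$ for all $\M\le1/\K$.
The extension of such coded placement results to SLFR is posed as an open question in~\cite{newpoint}.
More fundamentally, to the best of our knowledge it has remained unknown whether the two problems have the same information-theoretic tradeoff.

This paper shows that they do not.
{\it For every $\K>\N\ge3$ and every finite field, no SLFR code of any kind matches the optimal file retrieval load at $\M=1/\K$.}
Two further results complement this one.
For linear placement and $\K>\N\ge2$, apart from binary systems with $\K=\N+1$, we find the exact range of $\M$ on which the cut-set bound is attainable. It is shorter than $[0,1/\K]$ by a factor of about $\N-1$.
For $\N=2$, $\K=3$ and characteristic two, we give a nonlinear placement for which function retrieval costs nothing extra, although linear placement pays a penalty over every such field other than $\mathbb{F}_2$.

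The last result shows that a converse for linear codes need not extend to all codes, and most of our proof is devoted to this difficulty.
We show that, when $\K>\N\ge3$, the caches of a code near the cut-set point must be nearly additive in one file once the other files are fixed.
The tools are an Ingleton-type inequality, proved with the copy technique of~\cite{zy,matus}, and the polynomial Freiman--Ruzsa theorem of Gowers \emph{et al.}~\cite{ggmt1,ggmt2}.
Sumset inequalities have also been used for converses in distributed linear computation~\cite{sun}.

Section~\ref{sec:model} gives the model and the known results we rely on.
Section~\ref{sec:main} states the theorems, and Section~\ref{sec:proof} proves the main one.
Section~\ref{sec:conclusion} lists open problems.
The other two theorems are proved in the appendices.

Our notation is as follows.
\begin{itemize}
\item System parameters are in sans-serif, vectors in bold, and sets in calligraphic font. We let $[b]:=\{1,\ldots,b\}$, and $1_{\{\cdot\}}$ is an indicator. A binomial coefficient with negative lower index is zero.
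\item Demands $\dv,\cv\in\Fq^\N$ are row vectors, and directions $\yv\in\Fq^\N$ are column vectors. The standard directions are $\ev_1,\ldots,\ev_\N$. For a set $\Lc$ of directions, $\Lc^\perp$ is the space of rows that vanish on $\Lc$.
\item For the library $F=(F_1;\ldots;F_\N)$ we let $\dv F:=\sum_i d_iF_i$. For a file-sized vector $a$ we let $\yv a:=(y_1a;\ldots;y_\N a)$.
\item $F/\Lc:=(\dv F:\dv\in\Lc^\perp)$ and $F/\yv:=F/\{\yv\}$. For example, $F/\ev_1$ is equivalent to $(F_2,\ldots,F_\N)$.
\item $Z_\Sc:=(Z_k:k\in\Sc)$ and $Z_{-k}:=Z_{[\K]\setminus\{k\}}$.
\item Logarithms and entropies are normalized so that one file has entropy one.
\end{itemize}

\section{Problem Formulation and Known Results}
\label{sec:model}

\subsection{Problem Formulation}
Let $\q$ be a power of the prime $\p$. The files $F_1,\ldots,F_\N$ are independent and uniform on $\Gc:=\Fq^\B$.
In a code with memory $\M$ and load $\R$, user $k\in[\K]$ stores $Z_k=\phi_k(F)$, which consists of at most $\M\B$ symbols of $\Fq$.
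For each demand matrix $\D=[\dv_1;\ldots;\dv_\K]\in\Fq^{\K\times\N}$, the server broadcasts a function $X_\D$ of $F$ consisting of at most $\R\B$ symbols.
User $k$ must recover $\dv_kF$ from $(\D,Z_k,X_\D)$. All maps are arbitrary.

A pair $(\M,\R)$ is \emph{achievable} if, for every $\eta>0$, there are codes with arbitrarily large $\B$, memory $\M+\eta$, load $\R+\eta$, and error probability at most $\eta$ for each user and each $\D$.
Let $\R^\star(\M)$ be the least achievable load.
Define $\Rlin(\M)$ in the same way, with the maps $\phi_k$ required to be $\Fq$-linear and the delivery still arbitrary.
Define $\Rfile(\M)$ by allowing arbitrary codes but only requests for single files.
Clearly $\Rfile\le\R^\star\le\Rlin$.

\subsection{Known Results}

\paragraph{Coded caching}
Under uncoded placement, the optimal tradeoff of both problems is the lower convex envelope of~\cite{yma,slfr}
\begin{align}
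\left(\frac{\N t}{\K},\ \frac{\binom{\K}{t+1}-\binom{\K-\min(\N,\K)}{t+1}}{\binom{\K}{t}}\right),\quad t=0,\ldots,\K.
\label{eq:yma}
\end{align}
For $\K\ge\N$, the cut-set bound $\Rfile(\M)\ge\N(1-\M)$ of~\cite{man} and the scheme of~\cite{cfl} give
\begin{align}
\Rfile(\M)=\N(1-\M),\quad 0\le\M\le1/\K.
\label{eq:cfl}
\end{align}
For $\N=2$ and $\K=3$, Tian~\cite{tian} proved that
\begin{align}
\Rfile(\M)=\max\{2-2\M,\ 5/3-\M,\ 1-\M/2\},\quad 0\le\M\le2.
\label{eq:tian}
\end{align}

\paragraph{Additive combinatorics}
Let $P,Q$ take values in a finite vector space over $\mathbb{F}_\p$. Their Ruzsa distance is
$\mathrm{dist}(P;Q):=H(\widetilde P-\widetilde Q)-\frac12H(P)-\frac12H(Q)$, where $\widetilde P,\widetilde Q$ are independent copies of $P,Q$. We use two results.
\begin{itemize}
\item The entropic Balog--Szemer\'edi--Gowers lemma~\cite[Lemma A.2]{ggmt1}: for any joint law of $(P,Q)$,
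\[
\sum_z\Pr[P+Q=z]\,\mathrm{dist}\big((P|P+Q=z);(Q|P+Q=z)\big)\le3I(P;Q)+2H(P+Q)-H(P)-H(Q).
\]
\item The polynomial Freiman--Ruzsa theorem~\cite[Theorem 1.3]{ggmt2}: there is a subgroup $\Gamma$ with $\mathrm{dist}(Q;U_\Gamma)\le c_0\p^3\,\mathrm{dist}(P;Q)$, where $U_\Gamma$ is uniform on $\Gamma$ and $c_0$ is an absolute constant.
\end{itemize}
We have $\mathrm{dist}(Q;U_\Gamma)=H(Q\bmod\Gamma)+\frac12(\log|\Gamma|-H(Q))$ and $H(Q)\le H(Q\bmod\Gamma)+\log|\Gamma|$.
Hence both $H(Q\bmod\Gamma)$ and $\log|\Gamma|-H(Q)$ are at most $2\,\mathrm{dist}(Q;U_\Gamma)$.

Now let $\Omega$ be a further random variable and let $J:=(\Omega,P+Q)$.
Apply the first result for each value of $\Omega$, apply the second for each value of $J$, and average. This gives subgroups $\Gamma_J$, depending on the value of $J$, with
\begin{align}
H(Q\bmod\Gamma_J\,|\,J)\le2c_0\p^3\Delta,\qquad
\mathbb{E}\log|\Gamma_J|\le H(Q|J)+2c_0\p^3\Delta,
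\label{eq:pfr}
\end{align}
where $\Delta:=3I(P;Q|\Omega)+2H(P+Q|\Omega)-H(P|\Omega)-H(Q|\Omega)$.

\section{Main Results}
\label{sec:main}

The main theorem places no restriction on the code.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C_0$ such that, for all $\K>\N\ge3$ and every field $\Fq$ of characteristic $\p$,
\[
\R^\star(1/\K)\ \ge\ \Rfile(1/\K)+(\p\K)^{-C_0}.
\]
\end{theorem}

Both tradeoffs are convex, hence continuous at $1/\K$, so they differ on an interval.
For linear placement we can locate the memory at which SLFR leaves the cut-set bound.

\begin{theorem}
\label{thm:lin}
Let $\N\ge2$ and $n:=\K(\N-1)+1$.
\begin{enumerate}
\item[(a)] For every $\K$ and $\q$, the following pairs are achievable for SLFR by linear zero-error codes:
\begin{align}
(\M_t,\R_t)=\left(\frac{\binom{n}{t-1}-\binom{n-\N}{t-1-\N}}{\binom nt},\ \N\Big(1-\frac tn\Big)\right),\quad t=0,\ldots,n.
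\label{eq:points}
\end{align}
Consequently $\Rlin(\M)\le\N/(1+\M)$ for all $\M\in[0,\N]$.
\item[(b)] Suppose that $\K\ge\N+2$, or that $\K=\N+1$ and $\q\ge3$. For $\M\in[0,1]$, we have $\Rlin(\M)=\N(1-\M)$ if and only if $\M\le1/n$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:quad}
Let $\N=2$, $\K=3$, and let $\q$ be a power of two. Then $\R^\star(\M)=\Rfile(\M)$ for all $\M\in[0,2]$.
If $\q\ge4$, then $\Rlin(1/3)>\R^\star(1/3)=4/3$.
\end{theorem}

{\bf Remark 1.}
Neither assumption of Theorem~\ref{thm:main} can be dropped. For $\N\ge3$ this is shown by Theorem~\ref{thm:quad}.
For $\K=\N$, the scheme of~\cite{cfl} extends to SLFR as follows.
Split each file into $\N$ subfiles $F_{i,k}$ over $\mathbb{F}_{\q^\N}$, and store $Z_k=\sum_i\theta_iF_{i,k}$, where $\theta_1,\ldots,\theta_\N$ is a basis over $\Fq$.
If $\D$ is singular, send a basis of the requested functions.
Otherwise $Z_k$ is a combination of the $k$-th subfiles of $\dv_1F,\ldots,\dv_\N F$ with nonzero coefficients, so it suffices to send, for each $j$, all subfiles of $\dv_jF$ except the $j$-th.
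The load is at most $\N-1$, as in~\eqref{eq:cfl}. $\hfill\square$

{\bf Remark 2.}
The gap in Theorem~\ref{thm:main} is small, and we do not compute $C_0$.
By Theorem~\ref{thm:lin}(a) the gap is at most $\N/(\K(\K+1))$.
In fixed characteristic it therefore lies between two inverse polynomials in $\K$. $\hfill\square$

{\bf Remark 3.}
For file requests, the pairs~\eqref{eq:points} are known from demand-private caching: see~\cite{nr} for $t=1$ and~\cite{llk} for general $t$.
The idea of exchanging the roles of caches and messages appears in~\cite{ast}, and the expression $\N/(1+\M)$ arises for generic linear computation broadcast in~\cite{yj}.
Theorem~\ref{thm:lin}(a) extends these pairs to all linear demands, which improves on the SLFR scheme of~\cite{slfr}.
For example, at $\M=1$ and $\K\to\infty$, the load~\eqref{eq:yma} tends to $(\N-1)(1-(1-1/\N)^\N)$. This is about $0.63\N$ for large $\N$, against $\N/2$. $\hfill\square$

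\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Section~\ref{sec:tight} shows that, near the cut-set point, the $\K$ caches act as coordinates for one file when the other files are known.
Sections~\ref{sec:ingleton} and~\ref{sec:move} show that the change of a file needed to alter one coordinate depends essentially only on the old and new values of that coordinate.
Section~\ref{sec:additive} deduces that the coordinates are additive.
Section~\ref{sec:count} then finds $\K+1$ nearly independent pieces of size $1/\K$ in a single file, which is impossible.

\subsection{Codes Near the Cut-Set Bound}
\label{sec:tight}

Let $\K>\N\ge2$ and $\M,\varepsilon\in(0,1]$. Call a code \emph{$\varepsilon$-tight} if, for all $k$ and $\D$,
\[
H(Z_k)\le\M+\varepsilon,\qquad H(X_\D)\le\N(1-\M)+\varepsilon,\qquad H(\dv_kF|Z_k,X_\D)\le\varepsilon.
\]
By Fano's inequality, such a code exists whenever $\R^\star(\M)<\N(1-\M)+\varepsilon$. Fix one.

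We write $u\lesssim v$ if $u\le v+(\p\K)^C\varepsilon^{1/C}$ for an absolute constant $C\ge1$, which may grow from line to line. We write $u\approx v$ if $u\lesssim v$ and $v\lesssim u$.
Errors of this form may be summed over $\K^{O(1)}$ terms, multiplied by $O(\p^3)$, or replaced by their square roots.
The number of successive such operations below is bounded by an absolute constant. No error term depends on $\B$.

Two consequences of the chain rule are used often. Let $U,V,S$ be functions of $F$, and let $T,\Lambda$ be arbitrary random variables. Then
\begin{gather}
I(T;F|U)\le I(T;F|V)+H(V|U),
\label{eq:mono}\\
I(\Lambda;F|S)\approx0\ \text{ and }\ H(S|V)=0\quad\Longrightarrow\quad H(U|V,\Lambda)\approx H(U|V).
\label{eq:harmless}
\end{gather}

Call $\D$ \emph{full} if it has rank $\N$ and no zero row.
Call $\yv\ne0$ an \emph{axis} of $\D$ if the rows with $\dv_k\yv=0$ span $\{\yv\}^\perp$.

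\begin{lemma}
\label{lem:tight}
Let $\D$ be full and $X=X_\D$.
\begin{enumerate}
\item[(a)] If the rows indexed by $\Sc$ are linearly independent, then $H((\dv_kF)_{k\in\Sc}|X)\approx|\Sc|\M$.
\item[(b)] $H(Z_k|X,\dv_kF)\approx0$ for all $k$.
\item[(c)] If $\yv$ is an axis, then $H(F|X,F/\yv)\approx\M$ and $H(Z_k|X,F/\yv)\approx\M\,1_{\{\dv_k\yv\ne0\}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Decodability gives $H(\dv_kF|X)\le H(Z_k,\dv_kF|X)\lesssim\M$.
The requests of $\N$ independent rows determine $F$, and $H(F|X)=\N-H(X)\gtrsim\N\M$.
Extending $\Sc$ to a basis of rows proves (a).
Subtracting $H(\dv_kF|X)\approx\M$ from $H(Z_k,\dv_kF|X)\lesssim\M$ proves (b).

If $\yv$ is an axis, then $F/\yv$ is equivalent to $\N-1$ independent requests, so (a) gives the first claim of (c).
If $\dv_k\yv=0$, the second claim follows from (b).
Otherwise $(F/\yv,\dv_kF)$ determines $F$. Then $H(F|X,F/\yv,Z_k)\approx0$, and the second claim follows from the first.
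\end{proof}

For the rest of this section, $\K>\N\ge3$ and $\M=1/\K$. We use two kinds of full demand matrices.

\paragraph*{Pair demands}
Given users $k\ne j$ and independent directions $\yv,\yv'$, choose rows with $\dv_k\yv=\dv_j\yv'=1$ and $\dv_k\yv'=\dv_j\yv=0$.
Let the other rows be nonzero and span $\{\yv,\yv'\}^\perp$, which is possible because $\N\ge3$.
Both directions are axes. Only row $k$ is nonzero on $\yv$, and only row $j$ is nonzero on $\yv'$.

\paragraph*{Triangle demands}
Take pairwise independent directions $\yv_1,\yv_2,\yv_3$ in a plane $\Lc$, and distinct users $k_1,k_2,k_3$.
Choose $\dv_{k_i}$ to vanish on $\yv_i$ but not on $\Lc$.
Let the other rows be nonzero and span $\Lc^\perp$, which is possible because $\K-3\ge\N-2\ge1$.
Each $\yv_i$ is an axis, and $F/\yv_i$ is equivalent to $(F/\Lc,\dv_{k_i}F)$. By Lemma~\ref{lem:tight}(a),
\begin{align}
H(\dv_{k_i}F|X,F/\Lc)\approx\M,\qquad I(\dv_{k_i}F;\dv_{k_j}F|X,F/\Lc)\approx0\quad(i\ne j).
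\label{eq:triangle}
\end{align}

\begin{lemma}
\label{lem:coord}
For all $\yv\ne0$ and $\Sc\subseteq[\K]$, we have $H(Z_\Sc|F/\yv)\approx|\Sc|\M$ and $H(F|F/\yv,Z_\Sc)\approx(\K-|\Sc|)\M$.
If $\yv$ is an axis of a full $\D$ and only row $k$ is nonzero on $\yv$, then $H(X_\D|F/\yv,Z_{-k})\approx0$.
\end{lemma}

\begin{proof}
Let $\D$ be as in the last statement; a pair demand provides one for every $k$ and $\yv$.
Lemma~\ref{lem:tight}(c) gives $H(Z_k|F/\yv,Z_{-k},X_\D)\gtrsim\M$.
Hence $H(Z_k|F/\yv,Z_{-k})\gtrsim\M$ for all $k$.
The chain rule, $H(Z_k)\lesssim\M$ and $H(F|F/\yv)=\K\M$ give the first two claims.
Finally, $H(X_\D|F/\yv,Z_{-k})=H(F|F/\yv,Z_{-k})-H(F|F/\yv,Z_{-k},X_\D)\lesssim\M-\M$.
\end{proof}

\subsection{An Ingleton-Type Inequality}
\label{sec:ingleton}

The next lemma is an approximate conditional Ingleton inequality of the kind studied in~\cite{matus,kr}. We prove the form that we need.

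\begin{lemma}
\label{lem:ingleton}
For all finite random variables $T,X,U,U',S$ and all integers $m\ge0$,
\[
I(T;X|S)\le I(T;X|U',S)+I(U;U'|S)+m\big[I(T;X|U,S)+I(T;U|X,S)\big]+\frac{H(X,U|S)}{m+1}.
\]
\end{lemma}

\begin{proof}
By averaging over $S$, we may take $S$ constant.
Given $(X,U)$, draw $Y=(T_1,\ldots,T_m)$ i.i.d.\ from the conditional law of $T$, independently of $(T,U')$.
Since $H(Y|X,U)=mH(T|X,U)$, subadditivity gives
\[
I(Y;X|U)\le mI(T;X|U),\qquad I(Y;U|X)\le mI(T;U|X).
\]
Put $T_{m+1}:=T$. By exchangeability, the $m+1$ numbers $I(T_i;X,U|T_1,\ldots,T_{i-1})$ are nonincreasing in $i$. Their sum is at most $H(X,U)$, so $I(T;X|Y)\le H(X,U)/(m+1)$.
Since $Y$ is independent of $(T,U')$ given $(X,U)$,
\begin{align*}
I(U';Y)&\le I(U';U)+I(X,U';Y|U)=I(U;U')+I(Y;X|U),\\
I(T;Y|U')&\le I(T;X|U')+I(T,U,U';Y|X)=I(T;X|U')+I(Y;U|X).
\end{align*}
Substitute these bounds into $I(T;X)\le I(U';Y)+I(T;Y|U')+I(T;X|Y)$.
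\end{proof}

\subsection{Changing One Cache}
\label{sec:move}

Let $\Ec:=\mathrm{span}(\ev_1,\ev_2,\ev_3)$, so that $F/\Ec$ is equivalent to $(F_4,\ldots,F_\N)$.

\begin{lemma}
\label{lem:move}
Let $\yv\in\{\ev_1,\ev_2\}$ and $k\in[\K]$. There is a $\Gc$-valued random variable $a$ such that $F':=F+\yv a$ is uniform, $\phi_j(F')=Z_j$ for all $j\ne k$, and $Z_k':=\phi_k(F')$ satisfies
\[
H(Z_k'|F)\approx\M,\qquad H(a\,|\,Z_k,Z_k',F/\Ec)\approx0.
\]
\end{lemma}

\begin{proof}
Let $\Yc$ be the set of the six nonzero $0/1$ vectors of $\Ec$ other than $\yv$. None of them is a multiple of $\yv$.
For each $j\ne k$ and $\yv'\in\Yc$, fix a pair demand for $(k,j,\yv,\yv')$ and call its message $X_{j,\yv'}$.
Let $V$ consist of $F/\yv$, $Z_{-k}$ and these $6(\K-1)$ messages.
Lemma~\ref{lem:coord} gives $H(F|V)\approx H(Z_k|V)\approx\M$.

Let $F'$ be a conditionally independent copy of $F$ given $V$. Then $F'$ is uniform and gives the same value of $V$ as $F$.
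In particular $F'=F+\yv a$ for some $a$, and the caches other than $k$ are unchanged. Also $H(Z_k'|F)=H(Z_k|V)\approx\M$.
Put
\[
T:=(a,Z_k,Z_k'),\qquad\text{so that}\qquad H(T|F)=H(F'|V)\approx\M.
\]
We bound in three stages what $T$ reveals about $F$.

\emph{Lines.}
Consider the pair demand with message $X=X_{j,\yv'}$. The libraries $F$ and $F'$ produce the same $X$, and $a=\dv_kF'-\dv_kF$. Lemma~\ref{lem:tight}(a),(b), applied to $F$ and to $F'$, gives
\[
H(T|X,\dv_kF)\le H(Z_k|X,\dv_kF)+H(\dv_kF',Z_k'|X)\lesssim\M.
\]
Hence $I(T;F|X,\dv_kF)\approx0$.
Now $\dv_kF$ is a function of $F/\yv'$, and $H(X|F/\yv',Z_{-j})\approx0$ by Lemma~\ref{lem:coord}.
So~\eqref{eq:mono} gives $I(T;F|F/\yv',Z_{-j})\approx0$, and therefore $H(Z_j|T,F/\yv',Z_{-j})\approx\M$. Summing over $j\ne k$,
\[
H(F|T,F/\yv',Z_k)\ge\sum_{j\ne k}H(Z_j|T,F/\yv',Z_{-j})\approx(\K-1)\M\approx H(F|F/\yv',Z_k).
\]
We conclude that
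\begin{align}
I(T;F\,|\,F/\yv',Z_k)\approx0,\qquad\forall\,\yv'\in\Yc.
\label{eq:lines}
\end{align}

\emph{Planes.}
Let $\vv$ be either of the two vectors in $\{\ev_1,\ev_2,\ev_1+\ev_2\}\setminus\{\yv\}$.
Take a triangle demand with $k_1=k$ and $(\yv_1,\yv_2,\yv_3)=(\vv,\ev_3,\vv+\ev_3)$. All three directions lie in $\Yc$.
Let $X$ be its message, $U_i:=F/\yv_i$, and $S:=F/\{\vv,\ev_3\}$. Each $U_i$ determines $S$.

For $i=2,3$ we have $\dv_k\yv_i\ne0$, so $I(Z_k;X|U_i)\approx0$ by Lemma~\ref{lem:tight}(c). With~\eqref{eq:lines},
\begin{align}
I(T;X|U_i)\le I(Z_k;X|U_i)+I(T;F|U_i,Z_k)\approx0,\qquad i=2,3.
\label{eq:planeA}
\end{align}
For $i=1$ the same lemma gives $H(Z_k|X,U_1)\approx0$. So $I(T;F|X,U_1)\approx0$ by~\eqref{eq:mono} and~\eqref{eq:lines}. With~\eqref{eq:triangle},
\begin{align}
I(T;U_2|X,S)\le I(U_1;U_2|X,S)+I(T;F|X,U_1)\approx0.
\label{eq:planeB}
\end{align}
Apply Lemma~\ref{lem:ingleton} with $U=U_2$ and $U'=U_3$. Here $I(U_2;U_3|S)=0$ and $H(X,U_2|S)\le\N$.
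By~\eqref{eq:planeA} and~\eqref{eq:planeB}, the bracket is at most some $\delta>0$ with $\delta\approx0$.
The choice $m=\lfloor\delta^{-1/2}\rfloor$ gives $I(T;X|S)\le I(T;X|U_3)+(\N+1)\sqrt\delta\approx0$.
Adding~\eqref{eq:planeB}, we obtain
\begin{align}
I(T;F/\ev_3\,|\,S)\approx0.
\label{eq:planes}
\end{align}

\emph{The space $\Ec$.}
Let $S,S'$ correspond to the two choices of $\vv$. They are independent given $F/\Ec$, and together they are equivalent to $F/\ev_3$. By~\eqref{eq:planes},
\[
I(T;F/\ev_3|F/\Ec)=I(T;S|F/\Ec)+I(T;S'|S)\le I(T;S|S')+I(T;S'|S)\approx0.
\]
Together with~\eqref{eq:lines} for $\yv'=\ev_3$, this gives $I(T;F|F/\Ec)\lesssim H(Z_k)\lesssim\M$.
Thus $H(T|F/\Ec)=I(T;F|F/\Ec)+H(T|F)\lesssim2\M$.
On the other hand, $H(Z_k,Z_k'|F/\Ec)\ge H(Z_k|F/\yv)+H(Z_k'|F)\approx2\M$.
Subtracting proves the lemma.
\end{proof}

\subsection{The Caches Are Nearly Additive}
\label{sec:additive}

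\begin{lemma}
\label{lem:additive}
Let $i\in\{1,2\}$. There is a random variable $\Lambda$ with $I(\Lambda;F|F/\Ec)\approx0$, and there are group homomorphisms $\pi_1,\ldots,\pi_\K$ on $\Gc$, determined by $\Lambda$, such that for every $l\in[\K]$
\[
H(\pi_l(F_i)\,|\,Z_l,F/\ev_i,\Lambda)\approx0,\qquad H(Z_l\,|\,\pi_l(F_i),F/\ev_i,\Lambda)\approx0.
\]
\end{lemma}

\begin{proof}
We treat $i=1$. For $i=2$, exchange the roles of the first two files.

\emph{Changing all caches.}
Form a Markov chain $F=F^0,F^1,\ldots,F^\K$ in which $(F^{k-1},F^k)$ has the law of $(F,F')$ from Lemma~\ref{lem:move} for $\yv=\ev_1$ and user $k$. Write $F^k=F^{k-1}+\ev_1a_k$.
Only step $k$ changes cache $k$. So $\phi_k(F^{k-1})=Z_k$ and $\phi_k(F^k)=\phi_k(F^\K)=:Z_k'$.
Let $Z':=(Z_1',\ldots,Z_\K')$ and $\Theta:=(Z',F/\Ec)$. Then
\begin{align}
F_1^\K=F_1+\sum_ka_k,\qquad H(a_k|Z_k,\Theta)\approx0,\qquad H(F^\K|F/\ev_1,Z')\approx0.
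\label{eq:chain}
\end{align}
The last relation is Lemma~\ref{lem:coord} for the uniform library $F^\K$, which satisfies $F^\K/\ev_1=F/\ev_1$.
Moreover $H(Z'|F)\ge\sum_kH(Z_k'|F^0,\ldots,F^{k-1})\approx\K\M\gtrsim H(Z')$, so $I(Z';F)\approx0$.
By~\eqref{eq:harmless}, conditioning on $Z'$ has a negligible effect on entropies of functions of $F$.

\emph{Each $a_j$ is nearly confined to a coset of a small subgroup.}
Fix $j$, and any $k\ne j$. Let $\Lc:=\mathrm{span}(\ev_1,\ev_2)$.
Take a triangle demand on $\Lc$ in which user $k$ requests $F_1$, user $j$ requests $F_2-F_1$, and a third user requests $F_2$. Let $X$ be its message, and set
\[
\Omega:=(X,F/\Lc,Z'),\qquad P:=(F_1,\ F_1+a_k),\qquad Q:=(F_2-F_1,\ a_j).
\]
Here $P,Q\in\Gc\times\Gc$, and $\Omega$ determines $\Theta$.
By Lemma~\ref{lem:tight}(b) and~\eqref{eq:chain}, both $H(a_k|\Omega,F_1)$ and $H(a_j|\Omega,F_2-F_1)$ are $\approx0$. So~\eqref{eq:triangle} gives
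\[
H(P|\Omega)\approx H(Q|\Omega)\approx\M,\qquad I(P;Q|\Omega)\approx0.
\]
Next, $P+Q=(F_2,\ F_1^\K-\sum_{l\ne j,k}a_l)$, and $(\Omega,F_2)$ determines $F/\ev_1$.
For $l\ne j,k$ we have $\dv_l\ev_1=0$, so $H(Z_l|\Omega,F_2)\approx0$ by Lemma~\ref{lem:tight}(c). Then~\eqref{eq:chain} gives
\begin{align}
H(P+Q\,|\,\Omega,F_2)\approx0,\qquad\text{and hence}\qquad H(P+Q|\Omega)\lesssim\M.
\label{eq:smallsum}
\end{align}
Thus $\Delta\approx0$ in~\eqref{eq:pfr}. Put $J:=(\Omega,P+Q)$, and let $A_j(J)\le\Gc$ be the projection of $\Gamma_J$ onto the second coordinate. Then
\begin{align}
H(a_j\bmod A_j(J)\,|\,J)\approx0,\qquad\mathbb{E}\log|A_j(J)|\lesssim\M.
\label{eq:subgroup}
\end{align}

\emph{Revealing the subgroups.}
We cannot include $J$ in $\Lambda$, because it contains $X$. We use a copy instead.
By~\eqref{eq:smallsum} and Lemma~\ref{lem:tight}(c), $H(Z_j|J)\gtrsim H(Z_j|\Omega,F_2)\approx\M$. Therefore
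\[
I(J;a_j|\Theta)\le I(J;Z_j|\Theta)+H(a_j|Z_j,\Theta)\approx0.
\]
For each $j$, draw $J_j$ from the conditional law of the corresponding $J$ given $(a_j,\Theta)$. Make these draws independently, given the whole chain $F^0,\ldots,F^\K$.
Since $(J_j,a_j)$ has the law of $(J,a_j)$, the relations~\eqref{eq:subgroup} hold for $J_j$ and $A_j:=A_j(J_j)$.
The variable $\Lambda:=(\Theta,J_1,\ldots,J_\K)$ satisfies
\[
I(\Lambda;F|F/\Ec)\le I(Z';F)+\sum_jI(J_j;a_j|\Theta)\approx0.
\]

\emph{The homomorphisms.}
Let $\pi_l$ be the quotient map from $\Gc$ to $\Gc/\sum_{j\ne l}A_j$. Then
\[
\pi_l(F_1)=\pi_l(F_1^\K)-\pi_l(a_l)-\sum_{j\ne l}\pi_l(a_j).
\]
Given $(Z_l,F/\ev_1,\Lambda)$, the first two terms have entropy $\approx0$ by~\eqref{eq:chain}, and the others by~\eqref{eq:subgroup}. This is the first claim.
By~\eqref{eq:harmless} and~\eqref{eq:subgroup},
\[
H(\pi_l(F_1)|F/\ev_1,\Lambda)\ge H(F_1|F/\ev_1,\Lambda)-\sum_{j\ne l}\mathbb{E}\log|A_j|\gtrsim1-(\K-1)\M=\M.
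\]
The first claim gives $H(Z_l,\pi_l(F_1)|F/\ev_1,\Lambda)\lesssim\M$. Subtracting gives the second claim.
\end{proof}

\subsection{Three Incompatible Demands}
\label{sec:count}

Let $(\Lambda_1,\pi_l)$ and $(\Lambda_2,\rho_l)$ be given by Lemma~\ref{lem:additive} for $i=1$ and $i=2$.
Take $\Lambda_1,\Lambda_2$ conditionally independent given $F$. Then $\Lambda:=(\Lambda_1,\Lambda_2)$ satisfies $I(\Lambda;F|F/\Ec)\approx0$, so~\eqref{eq:harmless} applies to it.

Consider a triangle demand on $\Lc=\mathrm{span}(\ev_1,\ev_2)$ whose three special requests are $F_1$, $F_2$ and $F_1+F_2$.
Let $X$ be its message and $\Xi:=(X,F/\Lc,\Lambda)$.
For a homomorphism $\tau$ determined by $\Lambda$, put $\sigma(\tau):=H(\tau(F_1)|\Xi,F_2)$.
By~\eqref{eq:harmless} and~\eqref{eq:triangle}, $I(F_1+F_2;F_i|\Xi)\approx0$ for $i=1,2$. Since $\tau$ is additive,
\[
\sigma(\tau)=H(\tau(F_1+F_2)|\Xi,F_2)\approx H(\tau(F_1+F_2)|\Xi)\approx H(\tau(F_1+F_2)|\Xi,F_1)=H(\tau(F_2)|\Xi,F_1).
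\]
This lets us evaluate on $F_1$ the maps $\rho_l$ that were found for $F_2$. Lemmas~\ref{lem:additive} and~\ref{lem:tight}(c) now give
\begin{align}
\sigma(\pi_l)\approx H(Z_l|X,F/\ev_1)\approx\M\,1_{\{\dv_l\ev_1\ne0\}},\qquad
\sigma(\rho_l)\approx H(Z_l|X,F/\ev_2)\approx\M\,1_{\{\dv_l\ev_2\ne0\}}.
\label{eq:sigma}
\end{align}

We use the following three triangle demands. In each of them, user $l\ge5$ requests $F_{\min(l-1,\N)}$.
\[
\begin{array}{c|cccc|c}
i&\text{user }1&\text{user }2&\text{user }3&\text{user }4&\tau_i\\\hline
1&F_3&F_1&F_1+F_2&F_2&\rho_4\\
2&F_2&F_1+F_2&F_1&F_3&\rho_2\\
3&F_2&F_1&F_1+F_2&F_3&\rho_1
\end{array}
\]
Let $\sigma_i$ be the function $\sigma$ of the $i$-th demand, and let $\tau_0:=(\pi_l:l\ne2,3)$.
Only users $2$ and $3$ ever request a function that involves $F_1$. User $4$ avoids $F_2$ in demands $2$ and $3$, and user $2$ avoids it in demand $3$.
Hence~\eqref{eq:sigma} gives
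\[
\sigma_i(\tau_i)\approx\M,\qquad\sigma_i(\tau_j)\approx0\qquad(0\le j<i\le3).
\]
Conditioning further on the $i$-th message, we obtain
\[
H\big(\tau_i(F_1)\,\big|\,\tau_0(F_1),\ldots,\tau_{i-1}(F_1),F/\ev_1,\Lambda\big)\ge\sigma_i(\tau_i)-\sum_{j<i}\sigma_i(\tau_j)\approx\M,\qquad i=1,2,3.
\]
By Lemmas~\ref{lem:coord} and~\ref{lem:additive}, $H(\tau_0(F_1)|F/\ev_1,\Lambda)\approx(\K-2)\M$. The chain rule yields
\[
1\ge H(F_1|F/\ev_1,\Lambda)\gtrsim(\K+1)\M=1+1/\K.
\]
So every $\varepsilon$-tight code satisfies $1/\K\le(\p\K)^C\varepsilon^{1/C}$, which forces $\varepsilon\ge(\p\K)^{-C(C+1)}$.
Together with~\eqref{eq:cfl}, this proves Theorem~\ref{thm:main} with $C_0=C(C+1)$. \hfill$\blacksquare$

\section{Conclusion}
\label{sec:conclusion}

File retrieval and scalar linear function retrieval share the same tradeoff under uncoded placement, but not in general. They differ over every finite field whenever $\K>\N\ge3$.
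Three questions remain open.
The first is whether, for $\N\ge3$, the threshold of Theorem~\ref{thm:lin}(b) also holds for nonlinear placement.
The second is the unrestricted two-file case with $\K\ge4$, or with $\K=3$ in odd characteristic.
The third is whether the two tradeoffs can differ at any memory size when $\K\le\N$.

\appendices

\section{Proof of Theorem~\ref{thm:lin}}

\paragraph*{Placement}
Let $\mathbb{F}:=\mathbb{F}_{\q^\N}$, and let $\boldsymbol\theta\in\mathbb{F}^\N$ be a column whose entries form a basis of $\mathbb{F}$ over $\Fq$. Then $\dv\boldsymbol\theta\ne0$ for every nonzero demand $\dv$.
The space of $\K$-tuples of rows
\[
\Vc:=\{(\vv_1,\ldots,\vv_\K)\in(\mathbb{F}^\N)^\K:\ \vv_1\boldsymbol\theta=\cdots=\vv_\K\boldsymbol\theta\}
\]
has dimension $n$ over $\mathbb{F}$. Let $\lambda_{k,i}$ be the functional that returns the $i$-th entry of $\vv_k$. For each $k$, these $\N$ functionals are linearly independent.

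View each file as an element of the exterior power $\bigwedge^t\Vc$, which has dimension $\binom nt$.
Let $\iota_{k,i}$ be contraction with $\lambda_{k,i}$. It satisfies the standard identity
\begin{align}
\iota_{k,i}(v\wedge f)+v\wedge\iota_{k,i}(f)=\lambda_{k,i}(v)\,f,\qquad v\in\Vc,\ f\in{\textstyle\bigwedge^t}\Vc.
\label{eq:cartan}
\end{align}
User $k$ stores $Z_k:=\sum_i\iota_{k,i}(F_i)$.
To find its size, take a basis of $\Vc$ whose dual basis begins with $\lambda_{k,1},\ldots,\lambda_{k,\N}$.
Then $Z_k$ lies in the span of the basis wedges indexed by the $(t-1)$-subsets of $[n]$ that do not contain $[\N]$. This gives the memory $\M_t$.

\paragraph*{Delivery}
Replace zero demands by arbitrary nonzero ones, and let $v:=(\dv_k/(\dv_k\boldsymbol\theta))_{k\in[\K]}\in\Vc$.
The server sends $v\wedge F_i$ for all $i\in[\N]$. Each lies in $v\wedge\bigwedge^t\Vc$, which has dimension $\binom{n-1}t$, so the load is $\R_t$.
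By~\eqref{eq:cartan}, user $k$ can compute
\[
v\wedge Z_k+\sum_i\iota_{k,i}(v\wedge F_i)=\dv_kF/(\dv_k\boldsymbol\theta).
\]
This proves that~\eqref{eq:points} is achievable.

With $j=n-t$, we have $\R_t=\N j/n$ and $1+\M_t\le(n+1)/(j+1)$.
For $1\le j\le n$, share memory between $t$ and $t+1$ with weights $1-\mu$ and $\mu$. The resulting pair satisfies
\[
\R(1+\M)\le\frac{\N(j-\mu)}n\cdot\frac{(n+1)(j+\mu)}{j(j+1)}\le\N\,\frac{(n+1)j}{n(j+1)}\le\N.
\]
Since $\M_0=0$ and $\M_n=\N$, these pairs cover all $\M\in[0,\N]$. This completes (a).
The points $t=0$ and $t=1$, together with the cut-set bound, give the ``if'' part of (b).

\paragraph*{Converse for one demand}
Suppose that $\Rlin(\M)=\N(1-\M)$ with $\M\in(0,1]$. Then $\varepsilon$-tight codes with linear placement exist for all $\varepsilon>0$, and Lemma~\ref{lem:tight} applies to them.
Put $\phi_{k,\yv}(a):=\phi_k(\yv a)$. This map is $\Fq$-linear in $a\in\Gc$ and in $\yv$.

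A \emph{frame} is a set of $\N+1$ rows, any $\N$ of which are independent. Call $\D$ \emph{framed} if it is full and contains a frame.
For such a matrix, fix a row $\cv$ of the frame. For an $\Fq$-linear map $\tau$ on $\Gc$, put $\sigma_\D(\tau):=H(\tau(\cv F)|X_\D)$. We claim that
\begin{align}
\sigma_\D(\phi_{k,\yv})\approx\M\,1_{\{\dv_k\yv\ne0\}},\qquad\forall\,k\in[\K],\ \forall\,\yv\in\Fq^\N.
\label{eq:linsigma}
\end{align}

First let $\yv$ be an axis, and let $\dv_j$ be any row with $\dv_j\yv\ne0$.
Lemma~\ref{lem:tight}(a) gives $I(\dv_jF;F/\yv|X_\D)\approx0$, so
\begin{align}
H(\tau(\dv_jF)|X_\D)\approx H(\tau(\dv_jF)|X_\D,F/\yv).
\label{eq:transfer}
\end{align}
By linearity of $\tau$, the right side is the same for all such $j$.
Any two rows of the frame are both nonzero on the axis on which the other $\N-1$ vanish. So the left side of~\eqref{eq:transfer} is $\approx\sigma_\D(\tau)$ for all rows of the frame.
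Every axis is nonzero on some row of the frame. So the right side is $\approx\sigma_\D(\tau)$ for every axis.
Given $F/\yv$, the variables $Z_k$ and $\phi_{k,\yv}(\dv_jF)$ determine each other. Lemma~\ref{lem:tight}(c) now proves~\eqref{eq:linsigma} for axes.

For a general $\yv$, take a basis of rows of $\D$ that starts with $\dv_k$. Its dual basis $\yv_1,\ldots,\yv_\N$ consists of axes, and
$\phi_{k,\yv}=(\dv_k\yv)\phi_{k,\yv_1}+\sum_{i>1}b_i\phi_{k,\yv_i}$ for some scalars $b_i$.
Since $\sigma_\D(\phi_{k,\yv_1})\approx\M$ and $\sigma_\D(\phi_{k,\yv_i})\approx0$ for $i>1$, the claim follows.

\paragraph*{A sequence of $n$ demands}
Let $\D^1$ consist of the $\N$ standard rows followed by $\K-\N$ all-ones rows.
Append one block of $\N-1$ framed matrices for each user $k$, in the order $k=\K,\K-1,\ldots,1$.
Within block $k$, row $k$ runs through vectors that complete row $k$ of $\D^1$ to a basis. The blocks are built as follows.
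\begin{itemize}
\item Suppose $\K\ge\N+2$. Use any such vectors. If $k<\K$, also set row $\K$ equal to row $k$ of $\D^1$. Leave all other rows as in $\D^1$. The frame of $\D^1$ then still occurs among the rows.
\item Suppose $\K=\N+1$ and $\q\ge3$. Change only row $k$. The other rows form a basis, and the matrix is framed whenever row $k$ has no zero coordinate in that basis. Such vectors span $\Fq^\N$ because $\q\ge3$, so the completion can be chosen among them.
\end{itemize}
We obtain framed matrices $\D^1,\ldots,\D^n$. For each $j$ there is a user $k_j$ whose row in $\D^j$ lies outside the span of its rows in $\D^1,\ldots,\D^{j-1}$.
Choose $\yv_j$ on which those earlier rows vanish and the new row does not, and set $\tau_j:=\phi_{k_j,\yv_j}$.
By~\eqref{eq:linsigma}, $\sigma_{\D^i}(\tau_i)\approx\M$ and $\sigma_{\D^i}(\tau_j)\approx0$ for $j>i$. For $U$ uniform on $\Gc$,
\[
1\ge\sum_{i=1}^nH\big(\tau_i(U)\,\big|\,(\tau_j(U))_{j>i}\big)\ge\sum_{i=1}^n\Big(\sigma_{\D^i}(\tau_i)-\sum_{j>i}\sigma_{\D^i}(\tau_j)\Big)\approx n\M.
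\]
In the $i$-th term we realized $U$ as $\cv F$, with $\cv$ the chosen row of $\D^i$, and conditioned on $X_{\D^i}$.
Letting $\varepsilon\to0$ gives $\M\le1/n$. \hfill$\blacksquare$

\section{Example: $\K=3$, $\N=2$, and Proof of Theorem~\ref{thm:quad}}

The corner points of~\eqref{eq:tian} are $(0,2)$, $(1/3,4/3)$, $(4/3,1/3)$ and $(2,0)$. All but the second occur in~\eqref{eq:yma}.
For $\q\ge4$, Theorem~\ref{thm:lin}(b) with $n=4$ gives $\Rlin(1/3)>4/3$.
It remains to achieve $(1/3,4/3)$ for SLFR in characteristic two.

\paragraph*{Placement}
Let $\mathbb{F}:=\mathbb{F}_{\q^2}$ and $\theta\in\mathbb{F}\setminus\Fq$. View each file as an element of $\mathbb{F}^2\times\mathbb{F}$, and write $F_1+\theta F_2=(\wv,z)$.
User $k$ stores the single symbol $Z_k:=z+Q_k(\wv)$, where
\[
Q_1(\wv)=w_1w_2,\qquad Q_2(\wv)=w_1(w_1+w_2),\qquad Q_3(\wv)=w_2(w_1+w_2).
\]
Thus $\M=1/3$. The pairwise sums of these forms are $w_1^2$, $w_2^2$ and $(w_1+w_2)^2$.
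Squaring is an additive bijection of $\mathbb{F}$, so for every $k$
\begin{align}
Q_k(r\sv'+t\sv)=r^2Q_k(\sv')+rt\,(s_1's_2+s_2's_1)+t^2Q_k(\sv).
\label{eq:polar}
\end{align}

\paragraph*{Delivery}
Replace zero demands by nonzero ones. If $\D$ has rank one, send the requested function, at load one.
Otherwise, after rescaling the rows, there are two independent functions $B_1,B_2$ such that one of the following holds:
\begin{enumerate}
\item[(i)] two users $j,k$ request $B_1$, and the third user $l$ requests $B_2$;
\item[(ii)] users $1,2,3$ request $B_1$, $B_2$ and $B_1+B_2$, respectively.
\end{enumerate}
Write $F_1+\theta F_2=\alpha_1B_1+\alpha_2B_2$. The coefficients form a basis of $\mathbb{F}$ over $\Fq$, so $\alpha_1$, $\alpha_2$ and $\alpha_1+\alpha_2$ are nonzero.

The delivery uses a nonzero $\sv\in\mathbb{F}^2$ and scalars $\gamma_1,\gamma_2$, chosen below as functions of $\D$.
Pick $\sv'$ with $s_1's_2+s_2's_1=1$. Write $B_i=(r_i\sv'+t_i\sv,\ z_i)$ and $r:=\alpha_1r_1+\alpha_2r_2$.
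The server sends the four symbols
\[
r_1,\quad r_2,\quad m_i:=z_i+rt_i+\alpha_i\gamma_it_i^2\quad(i=1,2),
\]
so $\R=4/3$. A user that learns $t_i$ obtains $z_i$ from $m_i$, and hence all of $B_i$. By~\eqref{eq:polar}, each user $k$ can compute
\begin{align}
Z_k+\alpha_1m_1+\alpha_2m_2+r^2Q_k(\sv')=\alpha_1^2\big(\gamma_1+Q_k(\sv)\big)t_1^2+\alpha_2^2\big(\gamma_2+Q_k(\sv)\big)t_2^2.
\label{eq:decode}
\end{align}

\paragraph*{Case (i)}
Let $\sv$ be a nonzero root of $Q_j+Q_k$. Then $Q_j(\sv)=Q_k(\sv)\ne Q_l(\sv)$. Set $\gamma_1:=Q_l(\sv)$ and $\gamma_2:=Q_j(\sv)$.
The right side of~\eqref{eq:decode} is a nonzero multiple of $t_1^2$ for users $j$ and $k$, and of $t_2^2$ for user $l$. All three users decode.

\paragraph*{Case (ii)}
Let $\sv:=(\alpha_1+\alpha_2,\ \alpha_1)$, and set
\[
\gamma_1:=Q_2(\sv)=\alpha_2(\alpha_1+\alpha_2),\qquad\gamma_2:=Q_1(\sv)=\alpha_1(\alpha_1+\alpha_2).
\]
Since $\gamma_1+\gamma_2=(\alpha_1+\alpha_2)^2\ne0$, users $1$ and $2$ obtain $t_1$ and $t_2$ from~\eqref{eq:decode}.
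For user $3$ we have $Q_3(\sv)=\alpha_1\alpha_2$, so~\eqref{eq:decode} equals $\alpha_1^2\alpha_2^2(t_1+t_2)^2$ and reveals $t_1+t_2$.
Finally $\alpha_1\gamma_1=\alpha_2\gamma_2$, and therefore
\[
z_1+z_2=m_1+m_2+r(t_1+t_2)+\alpha_1\gamma_1(t_1+t_2)^2.
\]
User $3$ thus recovers $B_1+B_2$. \hfill$\blacksquare$

\end{document}
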